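\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}{Remark}

\def\E{\mathbb{E}}
\def\prob{\mathbb{P}}
\def\real{\mathbb{R}}
\def\P{\mathcal{P}}
\def\F{\mathcal{F}_p}
\def\op{\mathrm{op}}
\def\dK{d_{\mathrm K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{\bf A Short Proof of Bootstrap Validity for Testing in Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin and Lin test whether the slope of a functional linear model vanishes by bootstrapping a max statistic of products of principal component scores. Their main result is that the test is valid and consistent uniformly over a class of bases. We give a short proof of this result and of the three uniform approximation theorems that accompany it. The proof couples the Gaussian limit and the bootstrap through the square roots of their covariance operators, and then compares them one half-space at a time. A single operator norm controls the error for all bases at once. No Gaussian comparison inequality or high-dimensional central limit theorem is used, and the original condition on correlations is dropped. When few response components are retained, the approximation theorems are proved under a non-degeneracy condition, without which the bootstrap approximation can fail. One optional lemma improves the bootstrap rate from $n^{-1/4+\delta}$ to $n^{-1/2+\delta}$.
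\end{abstract}

\section{Introduction}\label{sec:intro}

Regression with curves as predictors or responses is a basic tool of functional data analysis; see \citet{RS05} and \citet{HE15} for background. Its linear versions are covered by the model
\begin{equation}\label{eq:model}
Y=\beta(X)+Z .
\end{equation}
Here $X$ and $Y$ are centered random elements of separable Hilbert spaces $\mathcal X$ and $\mathcal Y$, the slope $\beta$ is a Hilbert--Schmidt operator, and the error $Z$ is independent of $X$. Whether the predictor matters at all is the testing problem
\begin{equation}\label{eq:test}
\mathrm H_0:\beta=0\qquad\text{against}\qquad \mathrm H_a:\beta\neq0 .
\end{equation}

The tests of \citet{KMSZ08}, \citet{HMV13} and \citet{Lei14} use a limited number of principal components. \citet{LL} proposed a test that can use $n$ of them, where $n$ is the sample size. It builds on the partially standardized max statistics of \citet{LLM20} and \citet{LLM23}. Their main theorems bound its size and establish its consistency, uniformly over a class of bases near the principal components. As they describe it, the proof carries a variance decay pattern over to the perturbed bases, transforms the leading coordinates back to the population eigenbasis, and applies a Gaussian comparison inequality uniformly over the class. It also uses a correlation condition modeled on that of \citet{LY22}.

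More general tools have appeared since. \citet{LM26} and \citet{CCKK26} obtain near $n^{-1/2}$ rates of Gaussian approximation over rectangles for arbitrary covariance matrices. These are much deeper results; the former, for instance, rests on an interpolation, an induction and a study of the facets of polyhedra. They also concern one fixed coordinate system, whereas the bootstrap theorem of \citet{LL} must hold for all bases on the same sample.

In this paper we give a direct proof, which has three features. First, we never track how variances decay in a perturbed basis. In any orthonormal family, at most $O(n^{2\eta})$ coordinates have variance above $n^{-2\eta}$, because the covariance operator $\Gamma$ of $X\otimes Y$ has finite trace. Second, we realize the Gaussian limit and the bootstrap on one Gaussian process, through $\Gamma^{1/2}$ and its sample version $\hat\Gamma^{1/2}$. Each coordinate then gives two half-spaces that differ by a small rotation and a small shift, and a union bound finishes the comparison. The data enter only through $\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|_{\op}$, which does not involve the basis, so uniformity is automatic. Third, the size of the test depends only on upper quantiles, so its proof needs no lower-tail estimate for Gaussian maxima. The Kolmogorov bounds do need one, and we get it from Gaussian concentration applied to about $\log^2n$ coordinates.

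Several ingredients are borrowed. Discarding coordinates of small variance and applying the Berry--Esseen theorem of \citet{B03} to the rest is the strategy of \citet{LLM20}, who also note that a finite trace forces variance decay in every basis. That one non-degenerate coordinate suffices for upper quantiles was shown by \citet{V26}. Coupling Gaussian laws through square roots is standard, and measuring the disagreement of two half-spaces by their angle is familiar from \citet{GW95}. Our contribution is to combine these into an argument that does not depend on the basis. No lemma of \citet{LL} is used.

The size bound and the consistency statement are proved under a subset of the original hypotheses. The same is true of all the other statements when at least $2\lceil\log^2n\rceil$ components of the response are retained. With fewer components, those other statements are proved under a non-degeneracy condition that is not printed in \citet{LL}. For a scalar response and $n$ components of $X$, it says only that the error variance stays away from zero. Remark~\ref{rem:degenerate} shows that the printed bootstrap approximation is false without a condition of this kind.

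Section~\ref{sec:meth} recalls the test, Section~\ref{sec:thm} states the results, and Section~\ref{sec:dis} concludes. The Supplementary Material that follows contains complete proofs.

\section{Methodology}\label{sec:meth}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Write $C_X,C_Y,C_Z$ for the covariance operators, and $(\lambda_r,\phi_r)$ and $(\rho_k,\psi_k)$ for the eigenpairs of $C_X$ and $C_Y$ in decreasing order. As in \citet{LL}, the eigenelements are complete in $\mathcal X$ and $\mathcal Y$, whose dimensions are $d_{\mathcal X},d_{\mathcal Y}\le\infty$. Let $\mathcal H$ be the Hilbert space of Hilbert--Schmidt operators from $\mathcal X$ to $\mathcal Y$, and put $(x\otimes y)z=\langle x,z\rangle y$. Expand $\beta=\sum b_{rk}\,\phi_r\otimes\psi_k$. The cross-covariance $\mu=\E(X\otimes Y)$ has coefficients
\[
\nu_{rk}=\langle\mu,\phi_r\otimes\psi_k\rangle=\lambda_rb_{rk},
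\]
so \eqref{eq:test} asks whether $\mu=0$. Put $W=X\otimes Y-\mu$, with copies $W_i$ and sample mean $\bar W$, and define operators on $\mathcal H$ by
\[
\Gamma=\E(W\otimes W),\qquad \hat\Gamma=\frac1n\sum_{i=1}^n(W_i-\bar W)\otimes(W_i-\bar W).
\]

Choose orthonormal sequences $\tilde\phi_1,\dots,\tilde\phi_{p_1}$ and $\tilde\psi_1,\dots,\tilde\psi_{p_2}$. They give an orthonormal family $e=(e_j)_{j\in\P}$ in $\mathcal H$ of size $p=p_1p_2$, where $e_j=\tilde\phi_{j_1}\otimes\tilde\psi_{j_2}$ and $\P=\{1,\dots,p_1\}\times\{1,\dots,p_2\}$. With $\sigma(x)=\|\Gamma^{1/2}x\|$, set
\[
\bar V_j=\langle\mu+\bar W,e_j\rangle,\quad S_j=\sqrt n\langle\bar W,e_j\rangle,\quad \sigma_j=\sigma(e_j),\quad \hat\sigma_j=\|\hat\Gamma^{1/2}e_j\|,\quad\sigma_{\max}=\max_j\sigma_j .
\]
Thus $\bar V_j$ and $\hat\sigma_j^2$ are the sample mean and variance of $\langle X_i,\tilde\phi_{j_1}\rangle\langle Y_i,\tilde\psi_{j_2}\rangle$. Let $g$ be an isonormal process on $\mathcal H$, that is, a centered Gaussian process with $\E g(x)g(y)=\langle x,y\rangle$, independent of the data $\mathcal D$. Define
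\begin{equation}\label{eq:coupling}
\check S_j=g(\Gamma^{1/2}e_j),\qquad S_j^\star=g(\hat\Gamma^{1/2}e_j).
\end{equation}
Then $\check S$ is Gaussian with the covariance matrix of $S$. Given $\mathcal D$, the vector $S^\star$ is Gaussian with the sample covariance matrix, so it is the bootstrap vector of \citet{LL}. For a fixed $\tau\in[0,1)$, let
\[
M=\max_j\frac{S_j}{\sigma_j^\tau},\qquad \hat M=\max_j\frac{S_j}{\hat\sigma_j^\tau},\qquad \check M=\max_j\frac{\check S_j}{\sigma_j^\tau},\qquad M^\star=\max_j\frac{S^\star_j}{\hat\sigma_j^\tau},
\]
and let $L^\star$ be the minimum corresponding to $M^\star$. We read $0/0$ as $0$, and $x/0$ as $\pm\infty$ according to the sign of $x$. At level $\varrho$, the test rejects $\mathrm H_0$ when
\begin{equation}\label{eq:reject}
T_U:=\max_j\frac{\sqrt n\bar V_j}{\hat\sigma_j^\tau}>q_{M^\star}(1-\varrho/2)\quad\text{or}\quad T_L:=\min_j\frac{\sqrt n\bar V_j}{\hat\sigma_j^\tau}<q_{L^\star}(\varrho/2),
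\end{equation}
where $q_{M^\star}$ and $q_{L^\star}$ are the quantile functions given $\mathcal D$. All these quantities depend on $e$.

\section{Theory}\label{sec:thm}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends neither on $n$ nor on $e$, and $a\asymp b$ if also $b\lesssim a$. The law of $(X,Y)$ may vary with $n$. The Kolmogorov distance is $\dK$, and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. The first three assumptions are those of \citet{LL}, with their correlation condition and their fourth-moment condition on the scores removed.

\begin{assumption}[Tail behavior]\label{as:tail}
For a constant $K$, we have $\prob(\|W\|\ge t)\le2\exp(-t/K)$ for all $t\ge0$, and $\|\langle W,x\rangle\|_{\psi_1}\le K\sigma(x)$ for all $x\in\mathcal H$.
\end{assumption}

\begin{assumption}[Structure]\label{as:structure}
For constants $\alpha_1>2$ and $\alpha_2>1$, we have $\lambda_r\asymp r^{-\alpha_1}$, $\rho_k\asymp k^{-\alpha_2}$ and $|b_{rk}|\lesssim\rho_k$.
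\end{assumption}

\begin{assumption}[Dimension]\label{as:dim}
For a constant $\alpha_0>0$, we have $p\lesssim n^{\alpha_0}$.
\end{assumption}

Let $\bar\alpha$ and $\underline\alpha$ be the larger and the smaller of $\alpha_1/2$ and $\alpha_2$. The class of bases is defined through
\begin{gather*}
\ell_n=\big\lceil n^{\delta/\{4\vee3\underline\alpha(1-\tau)\}}\wedge p\big\rceil,\qquad a_n=\ell_n^{-\gamma},\qquad \gamma=\frac{2\bar\alpha^2(4\alpha_0+2)}{1\wedge(\underline\alpha-1)}\ge4\bar\alpha,\\
h_n=n^{1/\{2(\bar\alpha+1)\}},\qquad d_i=\lfloor h_n^{1/2}\rfloor\wedge p_i\quad(i=1,2).
\end{gather*}
As in \citet{LL}, $\delta>0$ is any sufficiently small constant. It is enough that
\begin{equation}\label{eq:delta}
\gamma\delta\le(\underline\alpha-1)/(\bar\alpha+1),
\end{equation}
which implies $\delta<1/4$. Fix a constant $c_1>0$, and let $\F$ consist of the families $e$ for which
\begin{equation}\label{eq:class}
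\max_{r,r'\le d_1}\big|\langle\tilde\phi_r-\phi_r,\phi_{r'}\rangle\big|\le c_1a_n,\qquad \max_{k,k'\le d_2}\big|\langle\tilde\psi_k-\psi_k,\psi_{k'}\rangle\big|\le c_1a_n .
\end{equation}
This class contains that of \citet{LL}, who impose one further constraint. Finally, put $m=\lceil\log^2n\rceil$.

\begin{assumption}[Non-degeneracy]\label{as:nondeg}
Nothing is required when $p_2\ge2m$. Otherwise, for a constant $c>0$:
\begin{enumerate}[label=(\roman*)]
\item if $p_1\ge2m$, then $\var\langle Z,\psi_k\rangle\ge c$ for some $k\le p_2$;
\item if $p_1<2m$, then $C_Z\succeq c\,C_Y$ and $c_1a_n\le1/2$.
\end{enumerate}
\end{assumption}

The assumption is void for a functional response with $p_2=n$. For a scalar response, both conditions on $Z$ amount to $\var Z\gtrsim1$. The inequality $c_1a_n\le1/2$ holds for large $n$ once $p$ exceeds a constant.

Assumptions \ref{as:tail}--\ref{as:dim} are in force in the five theorems below, which appear in the same order as in \citet{LL}.

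\begin{theorem}[Gaussian approximation]\label{thm:gauss}
Under Assumption \ref{as:nondeg}(i),
\[
\sup_{e\in\F}\dK\big(\mathcal L(M),\mathcal L(\check M)\big)\lesssim n^{-1/2+\delta}.
\]
\end{theorem}

\begin{theorem}[Bootstrap approximation]\label{thm:boot}
Under Assumption \ref{as:nondeg}, with probability $1-O(n^{-1})$,
\[
\sup_{e\in\F}\dK\big(\mathcal L(\check M),\mathcal L(M^\star\mid\mathcal D)\big)\lesssim n^{-1/4+\delta}.
\]
\end{theorem}

\begin{theorem}[Estimated variances]\label{thm:student}
Under Assumption \ref{as:nondeg}(i),
\[
\sup_{e\in\F}\dK\big(\mathcal L(\hat M),\mathcal L(M)\big)\lesssim n^{-1/2+\delta}.
\]
\end{theorem}

\begin{rem}\label{rem:degenerate}
Assumption \ref{as:nondeg} cannot simply be deleted from Theorem \ref{thm:boot}. Take $\mathcal Y=\real$, $\tau=0$ and $p_1=n$. With independent random signs $\varepsilon_r$ and a fair Bernoulli variable $B$ independent of them, let
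\[
X=B\varepsilon_1\phi_1+(1-B+2^{-n}B)\sum_{r\ge2}r^{-2}\varepsilon_r\phi_r,\qquad Y=B\varepsilon_1,\qquad Z=0 .
\]
The products of scores are $B$ and $2^{-n}r^{-2}B\varepsilon_1\varepsilon_r$, $r\ge2$. They are uncorrelated with positive variances, and all assumptions of \citet{LL} hold. Rotate $\phi_1,\dots,\phi_{n-1}$ within their span by an angle $O(n^{-3/2})$ so that $\langle\tilde\phi_r,\phi_1\rangle\ge n^{-2}$ for every $r<n$. Take $\tilde\phi_n$ orthogonal to these vectors and to $X_1,\dots,X_n$. This family lies in $\F$ and has $M^\star\ge0$, whereas $\prob(\check M<0)\to1/4$. The theorem also fails, even under $\mathrm H_0$, if $d_{\mathcal X}=\infty$, $p=1$ and $c_1\ge1$, since $\tilde\phi_1$ may then be orthogonal to the data. We make no claim about Theorems \ref{thm:gauss} and \ref{thm:student} in the noiseless situation excluded by (i).
\end{rem}

We now come to the main results. Let $\mathrm{SIZE}(\varrho,e)$ be the probability of \eqref{eq:reject} under $\mathrm H_0$ when the non-random family $e$ is used.

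\begin{theorem}[Validity]\label{thm:size}
For every fixed $\varrho\in(0,1)$,
\[
\sup_{e\in\F}\mathrm{SIZE}(\varrho,e)\le\varrho+O(n^{-1/4+\delta}).
\]
\end{theorem}

\begin{theorem}[Consistency]\label{thm:power}
Fix $\varrho\in(0,1)$. With probability $1-O(n^{-1})$, the following hold for all $e\in\F$ simultaneously.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $|q_{M^\star}(\varrho)|+|q_{L^\star}(\varrho)|\lesssim\sqrt{\log n}$.
\item Under Assumption \ref{as:nondeg}, $\max_j\hat\sigma_j^2<2\sigma_{\max}^2$.
\item The test \eqref{eq:reject} rejects, provided that $p_1\ge\lfloor h_n^{1/2}\rfloor\wedge d_{\mathcal X}$, $p_2\ge\lfloor h_n^{1/2}\rfloor\wedge d_{\mathcal Y}$, and
\[
\nu_0:=\max_{r\le d_1,\,k\le d_2}|\nu_{rk}|\ge c_0a_n
\]
for a sufficiently large constant $c_0$.
\end{enumerate}
\end{theorem}

The signal condition of \citet{LL} is $\nu_0\ge c_0\max\{\sigma_{\max}^\tau n^{-1/2}\log n,\,a_n\}$ with $\sigma_{\max}$ computed in the eigenbasis, and it implies ours. Their requirement $p_2\ge\lfloor h_n^{1/2}\rfloor$ makes Assumption \ref{as:nondeg} void for large $n$.

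\begin{rem}\label{rem:sharp}
\citet{LL} attribute the exponent $1/4$ to uniformity over $\F$. In fact $n^{-1/4+\delta}$ can be replaced by $n^{-1/2+\delta}$ in Theorems \ref{thm:boot} and \ref{thm:size}. This is shown in Section \ref{sec:sharp}, on which nothing else depends.
\end{rem}

\section{Concluding Remarks}\label{sec:dis}

The core of the argument, Proposition \ref{prop:core}, uses only a finite trace and the equivalence of moments, and it holds for every orthonormal family. It therefore also applies to partially standardized maxima of other Hilbert space valued means. The regression structure and the class $\F$ serve only to bound variances, to control the lower tail, and to keep the signal visible.

Theorems \ref{thm:boot} and \ref{thm:power} hold on one event for all bases in $\F$, including bases chosen from the data. Theorem \ref{thm:size}, like its original, bounds the rejection probability for each non-random basis. We do not claim a rate for the size with estimated bases, and we do not revisit the separate proposition of \citet{LL} that places the empirical eigenbases in $\F$.

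\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}

By enlarging constants, we may assume throughout that $n$ is large. Put
\[
\eta=\delta/4,\qquad s=n^{-\eta},\qquad t_n=s^{(1-\tau)/2},\qquad \epsilon=n^{-1/2+\eta},\qquad \Delta=\|\hat\Gamma^{1/2}-\Gamma^{1/2}\|_{\op}.
\]
We use three classical theorems.
\begin{enumerate}[label=(\Alph*)]
\item\label{MZ} If $\bar U$ is the mean of $n$ independent copies of a random element $U$ of a separable Hilbert space and $q\ge2$, then $\|\bar U-\E U\|_{L^q}\le c_qn^{-1/2}\|U\|_{L^q}$. This is the Marcinkiewicz--Zygmund inequality; it follows from Lemma 6.3 and Theorem 4.7 of \citet{LT91}.
\item\label{BE} If $U$ is centered in $\real^k$ with identity covariance and $N$ is standard normal in $\real^k$, then $|\prob(\sqrt n\bar U\in A)-\prob(N\in A)|\le ck^{1/4}n^{-1/2}\E\|U\|^3$ for every convex Borel set $A$, with an absolute constant $c$ \citep{B03}.
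\item\label{GC} If $f$ is an $L$-Lipschitz function of a standard normal vector and $u>0$, then $\prob(f\le\E f-u)\le\exp\{-u^2/(2L^2)\}$ \citep[Theorem 5.6]{BLM13}.
\end{enumerate}

Assumption \ref{as:tail} enters only through its consequences
\begin{equation}\label{eq:moments}
\tr\Gamma\lesssim1,\qquad \|\langle W,x\rangle\|_{L^q}\lesssim\sigma(x)\quad\text{for all $x\in\mathcal H$ and each fixed $q\ge2$}.
\end{equation}
Expanding $\|W\|^2$ in an orthonormal basis and using Minkowski's inequality shows that \eqref{eq:moments} implies $\|W\|_{L^q}\lesssim1$.

\begin{lemma}\label{lem:events}
Assume \eqref{eq:moments} and Assumption \ref{as:dim}, and let $e$ be any orthonormal family of size $p$. Each of the following events has probability $1-O(n^{-1})$:
\begin{align*}
\mathcal E&=\big\{\|\bar W\|\le\epsilon,\ \ \Delta\le n^{-1/4+\eta}\big\},\\
\mathcal E(e)&=\big\{|S_j|\le\sigma_j/(2t_n)\ \text{ and }\ |\hat\sigma_j^2-\sigma_j^2|\le\epsilon\sigma_j^2\ \text{ for all }j\big\}.
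\end{align*}
\end{lemma}

\begin{proof}
We have $\hat\Gamma-\Gamma=n^{-1}\sum_i(W_i\otimes W_i-\Gamma)-\bar W\otimes\bar W$. By \ref{MZ}, the variables $\sqrt n\|\bar W\|$ and $\sqrt n\|\hat\Gamma-\Gamma\|_{\mathrm{HS}}$ are $O(1)$ in every $L^q$. The same argument applied to the scalars $\langle W_i,e_j\rangle/\sigma_j$ covers $S_j/\sigma_j$ and $\sqrt n(\hat\sigma_j^2/\sigma_j^2-1)$. If $\sigma_j=0$, then $S_j=\hat\sigma_j=0$ almost surely.

Next, with $u^2=\|\hat\Gamma-\Gamma\|_{\op}$ and $u\ge0$, we have $\hat\Gamma\preceq(\Gamma^{1/2}+uI)^2$, and likewise with $\Gamma$ and $\hat\Gamma$ exchanged. The square root is operator monotone, so $\Delta\le u$.

Each of the $O(p)$ inequalities can thus fail only if a variable that is $O(1)$ in every $L^q$ exceeds a fixed positive power of $n$. Markov's inequality with large $q$ and a union bound complete the proof.
\end{proof}

On $\mathcal E$ we have $\Delta=o(s)$, and $|\hat\sigma_j-\sigma_j|\le\Delta$ for all $e$ and $j$. Since $\sup_x|x|\Phi'(x)<1/2$, the standard normal distribution function satisfies
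\begin{equation}\label{eq:scale}
|\Phi(a(1+r))-\Phi(a)|\le|r|\qquad(a\in\real,\ |r|\le1/2).
\end{equation}
We shall also use $|x^a-1|\le|x-1|$ for $x>0$ and $a\in[0,1]$.

\section{A comparison valid in every basis}

Let $F$, $\hat F$ and $\check F$ be the distribution functions of $M$, $\hat M$ and $\check M$, and let $F^\star$ be that of $M^\star$ given $\mathcal D$.

\begin{proposition}\label{prop:core}
Assume \eqref{eq:moments} and Assumption \ref{as:dim}. For all orthonormal families $e$ of size $p$ in $\mathcal H$ and all $t\ge t_n$,
\begin{align}
|F(t)-\check F(t)|+|\hat F(t)-\check F(t)|&\lesssim n^{-1/2+\delta},\label{eq:core1}\\
|F^\star(t)-\check F(t)|&\lesssim n^{3\eta}\Delta+n^{-1}\lesssim n^{-1/4+\delta}\quad\text{on }\mathcal E.\label{eq:core2}
\end{align}
Moreover, \eqref{eq:core1} holds for all real $t$ if $p\le n^{2\eta}$, and \eqref{eq:core2} holds for all real $t$ if $\min_j\sigma_j>s$.
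\end{proposition}

\begin{proof}
Let $J=\{j:\sigma_j>s\}$. Since $\sum_j\sigma_j^2\le\tr\Gamma$, we have $|J|\lesssim n^{2\eta}$. A subscript $J$ indicates that the maximum is taken over $J$ only, with $\max\emptyset=-\infty$.

\emph{Step 1: small coordinates.} Let $j\notin J$, so that $\sigma_j^{1-\tau}\le t_n^2$. On $\mathcal E(e)$ we have $|S_j|/\sigma_j^\tau\le t_n/2$ and $|S_j|/\hat\sigma_j^\tau\le t_n$. On $\mathcal E$ we have $\hat\sigma_j\le2s$. Hence $\check S_j/\sigma_j^\tau$ and, given $\mathcal D$, $S_j^\star/\hat\sigma_j^\tau$ are centered normal with standard deviation at most $2t_n^2$. The probability that one of these exceeds $t_n$ is at most $2p\exp\{-1/(8t_n^2)\}\lesssim n^{-1}$. For $t\ge t_n$, restricting to $J$ therefore changes each of the four distribution functions by $O(n^{-1})$.

The remaining steps hold for every real $t$.

\emph{Step 2: Berry--Esseen.} Whiten the vector $(\langle W,e_j\rangle)_{j\in J}$ on the range of its covariance matrix. This gives a vector $U$ with identity covariance in dimension $k\le|J|$. Its coordinates are linear forms in $W$, so $\E\|U\|^3\lesssim k^{3/2}$ by \eqref{eq:moments}. The event $\{M_J\le t\}$ says that $\sqrt n\bar U$ lies in a convex set. By \ref{BE},
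\[
|F_J(t)-\check F_J(t)|\lesssim|J|^{7/4}n^{-1/2}\lesssim n^{-1/2+\delta}.
\]

\emph{Step 3: estimated variances.} On $\mathcal E(e)$ we have $|\hat\sigma_j^\tau/\sigma_j^\tau-1|\le\epsilon$ whenever $\sigma_j>0$. Hence
\[
F_J(t-\epsilon|t|)-O(n^{-1})\le\hat F_J(t)\le F_J(t+\epsilon|t|)+O(n^{-1}).
\]
By \eqref{eq:scale}, a centered normal variable of any variance falls in $(t-\epsilon|t|,\,t+\epsilon|t|]$ with probability at most $2\epsilon$. A union bound gives
\[
\check F_J(t+\epsilon|t|)-\check F_J(t-\epsilon|t|)\le2|J|\epsilon\lesssim n^{-1/2+\delta}.
\]
Together with Steps 1 and 2, this proves \eqref{eq:core1}.

\emph{Step 4: bootstrap.} Fix data in $\mathcal E$ and an index $j\in J$. Put $x=\Gamma^{1/2}e_j$ and $y=\hat\Gamma^{1/2}e_j$, so that $\|x-y\|/\|x\|\le\Delta/s\le1/2$. By \eqref{eq:coupling}, the $j$th constraints in $\{\check M_J\le t\}$ and $\{M_J^\star\le t\}$ are the half-spaces
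\[
g\Big(\frac x{\|x\|}\Big)\le a(1+r)\qquad\text{and}\qquad g\Big(\frac y{\|y\|}\Big)\le a,
\]
where $a=t/\|y\|^{1-\tau}$ and $1+r=(\|y\|/\|x\|)^{1-\tau}$. Here $|r|\le\Delta/s$. By \eqref{eq:scale}, replacing $a(1+r)$ by $a$ alters the first event on a set of probability at most $\Delta/s$.

The two half-spaces now differ by a rotation through the angle $\theta$ between $x$ and $y$. This angle is acute and $\sin\theta\le\Delta/s$. On every circle about the origin in the plane of $x$ and $y$, the half-spaces cut out arcs whose symmetric difference is at most a fraction $\theta/\pi$ of the circle. By rotation invariance of $g$, they disagree with probability at most $\theta/\pi\le\Delta/(2s)$. Summing over $j\in J$ yields
\[
|F_J^\star(t)-\check F_J(t)|\le2|J|\Delta/s\lesssim n^{3\eta}\Delta .
\]
Together with Step 1, this proves \eqref{eq:core2}.

The restriction $t\ge t_n$ was needed only in Step 1. If $\min_j\sigma_j>s$, then $J=\P$ and that step is unnecessary. If $p\le n^{2\eta}$, apply Steps 2 and 3 with $J=\P$; they use nothing about $J$ except its size.
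\end{proof}

\section{Proofs of Theorems \ref{thm:gauss}--\ref{thm:student}}

Only the thresholds below $t_n$ remain.

\begin{lemma}\label{lem:lower}
Let Assumptions \ref{as:tail} and \ref{as:structure} hold, and let $e\in\F$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $p_1\vee p_2\ge2m$ and Assumption \ref{as:nondeg}(i) holds, then $\check F(t_n)\le n^{-1}$ and $\sigma_{\max}>s$.
\item If $p_1\vee p_2<2m$ and Assumption \ref{as:nondeg}(ii) holds, then $\min_j\sigma_j>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all $u\in\mathcal X$ and $v\in\mathcal Y$,
\begin{equation}\label{eq:var}
\langle C_Xu,u\rangle\langle C_Zv,v\rangle\le\sigma^2(u\otimes v)\lesssim\langle C_Xu,u\rangle\langle C_Yv,v\rangle .
\end{equation}
Indeed, the left side is the expected conditional variance of $\langle X,u\rangle\langle Y,v\rangle$ given $X$. For the right side, let $w=\langle W,u\otimes v\rangle$. H\"older's inequality $\|w\|_{L^2}^3\le\|w\|_{L^1}\|w\|_{L^4}^2$ and \eqref{eq:moments} give $\|w\|_{L^2}\lesssim\|w\|_{L^1}\le2\E|\langle X,u\rangle\langle Y,v\rangle|$, and Cauchy--Schwarz applies.

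Since $2m\le\lfloor h_n^{1/2}\rfloor$, condition \eqref{eq:class} covers all indices used below.

(b) We have $\langle C_X\tilde\phi_r,\tilde\phi_r\rangle\ge\lambda_r\langle\tilde\phi_r,\phi_r\rangle^2\ge\lambda_r/4$, and similarly for $\tilde\psi_k$. By \eqref{eq:var}, $\sigma_j^2\gtrsim\lambda_{j_1}\rho_{j_2}\gtrsim m^{-\alpha_1-\alpha_2}\gg s^2$.

(a) We choose a set $I\subset\P$ of $m$ indices and a scale $\omega\gtrsim m^{-\bar\alpha}$.
\begin{itemize}
\item If $p_2\ge2m$, take $I=\{1\}\times\{m+1,\dots,2m\}$ and $\omega^2=\rho_m$. For $m<k\le2m$ we have $\var\langle Z,\psi_k\rangle=\rho_k-\sum_r\lambda_rb_{rk}^2=\rho_k-O(\rho_k^2)\gtrsim\omega^2$.
\item Otherwise take $I=\{m+1,\dots,2m\}\times\{k\}$, with $k$ from Assumption \ref{as:nondeg}(i), and $\omega^2=\lambda_m$.
\end{itemize}
Let $e_j^\circ=\phi_{j_1}\otimes\psi_{j_2}$. In both cases, linear combinations of the $e_j^\circ$, $j\in I$, have the form $u\otimes v$. So \eqref{eq:var} gives
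\begin{equation}\label{eq:block}
\min_{j\in I}\sigma(e_j^\circ)\gtrsim\omega,\qquad \sigma\Big(\sum_{j\in I}z_je_j^\circ\Big)\lesssim\omega\quad\text{for all unit }z\in\real^I.
\end{equation}
By \eqref{eq:class}, $\|\tilde\phi_r-\phi_r\|^2=2(1-\langle\tilde\phi_r,\phi_r\rangle)\le2c_1a_n$, and similarly for $\tilde\psi_k$. Thus $\|e_j-e_j^\circ\|\lesssim\sqrt{a_n}$ for $j\in I$. The map $\sigma$ is a seminorm with $\sigma(x)\lesssim\|x\|$, so replacing $e^\circ$ by $e$ changes the left sides in \eqref{eq:block} by $O(\sqrt{ma_n})$. As $\ell_n\ge m$, we have $\sqrt{ma_n}\le m^{1/2-2\bar\alpha}=o(\omega)$. Hence \eqref{eq:block} holds for $e$ as well. In particular $\sigma_{\max}\gtrsim\omega\gg s$.

It follows that the standard normal variables $N_j=\check S_j/\sigma_j$, $j\in I$, have a covariance matrix of operator norm $O(1)$. The sum $f=\sum_{j\in I}(N_j-1)_+$ is therefore an $O(\sqrt m)$-Lipschitz function of a standard normal vector, and $\E f\asymp m$. Since $t_n\le\sigma_j^{1-\tau}$ for $j\in I$, the event $\check M\le t_n$ forces $f=0$. By \ref{GC}, its probability is at most $\exp(-cm)\le n^{-1}$.
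\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:gauss}--\ref{thm:student}]
We show that \eqref{eq:core1} and \eqref{eq:core2} hold for all real $t$. If $p_1\vee p_2<2m$, then $p\le n^{2\eta}$, and this follows from the last sentence of Proposition \ref{prop:core} and Lemma \ref{lem:lower}(b). Otherwise, let $G$ be any of $F,\hat F,F^\star$. For $t<t_n$, monotonicity and Lemma \ref{lem:lower}(a) give
\[
|G(t)-\check F(t)|\le G(t_n)\vee\check F(t_n)\le|G(t_n)-\check F(t_n)|+n^{-1}.
\]
This proves Theorem \ref{thm:gauss} and, by the triangle inequality, Theorem \ref{thm:student}. It also proves Theorem \ref{thm:boot}, because $\mathcal E$ does not depend on $e$.
\end{proof}

\section{Proofs of Theorems \ref{thm:size} and \ref{thm:power}}

\begin{proof}[Proof of Theorem \ref{thm:size}]
Fix $e\in\F$. Under $\mathrm H_0$ we have $T_U=\hat M$ and
\[
\sigma_j^2=\langle C_X\tilde\phi_{j_1},\tilde\phi_{j_1}\rangle\langle C_Y\tilde\psi_{j_2},\tilde\psi_{j_2}\rangle>0 .
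\]
If $c_1a_n\le1/2$, then $\sigma_{\max}^2\ge\lambda_1\rho_1/16$. If not, then $\ell_n$ is bounded, and hence so is $p$. In both cases $\sum_j\sigma_j^2\lesssim\sigma_{\max}^2$. Replacing $W$ by $\sigma_{\max}^{-1}\sum_j\langle W,e_j\rangle e_j$ therefore preserves \eqref{eq:moments}, and it multiplies all the statistics by the same constant. So we may assume $\sigma_{\max}=1$, and then $\check F\le\Phi$.

Let $\kappa_n\asymp n^{-1/4+\delta}$ bound the errors in \eqref{eq:core1} and \eqref{eq:core2}. As $\check F$ is continuous, we can choose $t$ with $\check F(t)=1-\varrho/2-2\kappa_n$. Since $\check F\le\Phi$ and $1-\varrho/2>1/2$, this $t$ exceeds a positive constant, so $t\ge t_n$. On $\mathcal E$, \eqref{eq:core2} gives $F^\star(t)<1-\varrho/2$, and hence $q_{M^\star}(1-\varrho/2)\ge t$. By \eqref{eq:core1},
\[
\prob\{T_U>q_{M^\star}(1-\varrho/2)\}\le1-\hat F(t)+\prob(\mathcal E^c)\le\varrho/2+O(\kappa_n).
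\]
The same argument for the family $-e$ gives $q_{L^\star}(\varrho/2)\le-t$ on $\mathcal E$, and $\prob(T_L<-t)\le\varrho/2+O(\kappa_n)$. Adding the two bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
We work on $\mathcal E$, where $\hat\sigma_j\le\sigma_j+\Delta\lesssim1$ for all $e$ and $j$.

(1) Given $\mathcal D$, the $p\lesssim n^{\alpha_0}$ variables $S_j^\star/\hat\sigma_j^\tau$ are centered normal with bounded variances. For a large constant $c$, a union bound places all of them in $[-c\sqrt{\log n},c\sqrt{\log n}]$ with conditional probability at least $1-n^{-1}$.

(2) Lemma \ref{lem:lower} gives $\sigma_{\max}>s$, and $\Delta=o(s)$. Hence $\max_j\hat\sigma_j\le\{1+o(1)\}\sigma_{\max}$.

(3) Let $j=(j_1,j_2)$ attain $\nu_0$. Put $u_r=\langle\tilde\phi_{j_1}-\phi_{j_1},\phi_r\rangle$ and $v_k=\langle\tilde\psi_{j_2}-\psi_{j_2},\psi_k\rangle$. The $(r,k)$ coefficient of $e_j-\phi_{j_1}\otimes\psi_{j_2}$ is at most $|u_r|+|v_k|$ in absolute value, and $|\nu_{rk}|\lesssim\lambda_r\rho_k$. By \eqref{eq:class},
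\[
|\langle\mu,e_j\rangle-\nu_{j_1j_2}|\lesssim\sum_r\lambda_r|u_r|+\sum_k\rho_k|v_k|\lesssim a_n+\sum_{r>d_1}\lambda_r+\sum_{k>d_2}\rho_k .
\]
Each of the last two sums is either empty or $O(h_n^{-(\underline\alpha-1)/2})$. By \eqref{eq:delta},
\[
a_n\gtrsim n^{-\gamma\delta/4}\ge h_n^{-(\underline\alpha-1)/2}\ge n^{-1/4}.
\]
Thus $|\bar V_j|\ge\nu_0-O(a_n)-\|\bar W\|\ge a_n$ when $c_0$ is large. It follows that $T_U\vee(-T_L)\gtrsim n^{1/4}$. By (1), the test rejects.
\end{proof}

\section{The sharper rate}\label{sec:sharp}

The exponent $1/4$ in \eqref{eq:core2} came only from the bound $\Delta^2\le\|\hat\Gamma-\Gamma\|_{\op}$. By Markov's inequality, the next lemma allows us to put $\Delta\le n^{-1/2+\eta}$ in the definition of $\mathcal E$. The proofs above then give Remark \ref{rem:sharp}, with $\kappa_n\asymp n^{-1/2+\delta}$.

\begin{lemma}
Under \eqref{eq:moments}, $\|\Delta\|_{L^q}\lesssim n^{-1/2+\eta/2}$ for each fixed $q\ge2$.
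\end{lemma}

\begin{proof}
We use Rudelson's inequality in the form of \citet[Lemma 3.5 and Remark 3.6]{RV07}. For vectors $y_1,\dots,y_n$ in a Hilbert space and independent random signs $\varepsilon_i$,
\[
\Big(\E\Big\|\sum_i\varepsilon_i\,y_i\otimes y_i\Big\|_{\op}^q\Big)^{1/q}\le c\sqrt{q+\log n}\,\max_i\|y_i\|\,\Big\|\sum_iy_i\otimes y_i\Big\|_{\op}^{1/2}.
\]
Below, $L^q$ norms of operators refer to the operator norm. Let $b=n^{-1/2+\eta/4}$. For $t>0$ put $A_t=(\Gamma+t^2I)^{-1/2}$ and $B_t=A_t(\hat\Gamma-\Gamma)A_t$.

Take $y_i=A_tW_i$, so that $\|y_i\|\le\|W_i\|/t$ and $\|\E y_1\otimes y_1\|_{\op}\le1$. Let $z$ be the $L^q$ norm of $n^{-1}\sum_iy_i\otimes y_i-\E y_1\otimes y_1$. Since all moments of $\|W\|$ are bounded, $\max_i\|W_i\|$ is $O(n^{\eta/8})$ in $L^{2q}$. Symmetrization, Rudelson's inequality and Cauchy--Schwarz give $z\le(b/t)(z+1)^{1/2}$, so $z\le2b/t$ for $t\ge b$. The centering term has norm at most $\|\bar W\|^2/t^2$. Hence $\|B_t\|_{L^q}\lesssim b/t$ for $t\ge b$. The proof of Lemma \ref{lem:events} also gives $\|B_t\|_{L^q}\lesssim b/t^2$ for all $t>0$.

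The identity $\sqrt x=\frac2\pi\int_0^\infty\{1-t^2/(x+t^2)\}\,dt$ yields $\hat\Gamma^{1/2}-\Gamma^{1/2}=\frac2\pi\int_0^\infty R_t\,dt$, where
\[
R_t=t^2(\Gamma+t^2I)^{-1}-t^2(\hat\Gamma+t^2I)^{-1}=tA_t\{I-(I+B_t)^{-1}\}\,tA_t .
\]
The first expression gives $\|R_t\|_{\op}\le1$. The second gives $\|R_t\|_{\op}\le2\|B_t\|_{\op}$ when $\|B_t\|_{\op}\le1/2$, and therefore always. By Minkowski's inequality,
\[
\|\Delta\|_{L^q}\lesssim b+\int_b^1\frac bt\,dt+\int_1^\infty\frac b{t^2}\,dt\lesssim b\log n.\qedhere
\]
\end{proof}

\end{document}
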